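# The Optimal Penalty-Based Regret in Bayesian Optimization with Unknown Equality and Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian optimization (BO) with black-box constraints can be assessed by its cumulative regret with respect to an exact penalty function. Existing bounds after $T$ evaluations are of order at least $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain. In this paper, we determine the optimal penalty-based regret, including its leading constant, for smooth stationary Gaussian process priors on a cube of any dimension. For almost every sample path it is $C\sqrt T$, where $C$ is an explicit function of the noise level, the penalty weight, the Lagrange multipliers, and the active constraints. We give an algorithm that attains this constant without knowing the kernels, and we prove that no algorithm improves on it on an event of positive prior probability. The formula shows that the cost of an equality constraint is linear in the penalty weight $\rho$, while that of an inequality constraint grows only like $\sqrt{\log\rho}$. It also yields an exact tradeoff between objective regret and constraint violation.

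*Keywords:* Bayesian optimization; Gaussian processes; Exact penalty functions; Regret lower bounds.

## 1. INTRODUCTION

Many design problems can only be explored through costly, noisy experiments. The experiments often reveal both the quality of a design and whether it meets its specifications, such as a temperature limit or a required product composition. Bayesian optimization (BO) models these unknown functions as Gaussian processes (GPs) and chooses the experiments sequentially.

Lu and Paulson (2022) introduced exact penalty BO (EPBO), which handles both equality and inequality constraints. Their main theorem bounds its cumulative penalty-based regret on a finite domain by $O((1+\rho)\sqrt{T\gamma_T\log T})$ with high probability. Here $\rho$ is the penalty weight and $\gamma_T$ is the maximum information gain. On a $d$-dimensional cube, the standard estimates of $\gamma_T$ (Srinivas et al., 2012; Vakili et al., 2021) turn this expression into $\sqrt{T(\log T)^{d+2}}$ for the squared exponential (SE) kernel. For the Matérn kernel of smoothness $\nu$, they give $T^{(\nu+d)/(2\nu+d)}$ up to logarithms.

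Related guarantees fall into two groups. The first extends the *information gain* analysis to other constrained settings: time-averaged constraints (Zhou and Ji, 2022), an infinite penalty weight (Xu et al., 2023), and composite models (Lu and Paulson, 2023). All of these bounds retain $\gamma_T$. The second group uses the *local geometry* of the sample path, but has no unknown constraints. Scarlett (2018) proved $O(\sqrt{T\log T})$ and $\Omega(\sqrt T)$ bounds in one dimension. Iwazaki (2025) proved that GP-UCB has regret $\sqrt T$ up to logarithms for sufficiently smooth kernels. Zheng (2026) obtained expected regret $O(\sqrt T\log\log T)$ for the SE kernel. We know of no published result that identifies the optimal order of the penalty-based regret under a GP prior.

In this paper, we identify both the order and the constant. We first show that the penalty problem is almost surely nondegenerate, so no constraint qualification needs to be assumed. We then propose the back-off exact penalty (BEP) algorithm and prove that its regret is at most $(C+o(1))\sqrt T$, with $C$ given in (6). A matching lower bound holds for every algorithm. Our contribution concerns the constraints: we find what each one costs, and we show that these costs add to the cost of optimizing along the constraint surface.

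The ingredients of BEP are classical. It combines active set identification (Facchinei et al., 1998), finite-difference descent (Kiefer and Wolfowitz, 1952), sequential root finding (Robbins and Monro, 1951; Lai and Robbins, 1979), and the newsvendor quantile rule (Arrow et al., 1951). The lower bound uses the tradeoff between design dispersion and estimation error familiar from dynamic pricing (Keskin and Zeevi, 2014). For stochastic gradients and known constraints, Duchi and Ruan (2021) developed a local optimality theory that also rests on the active constraints.

*Notation:* We write $|\cdot|$ for the Euclidean norm, its operator norm, or the cardinality of a set, and $z^+=\max\{z,0\}$. Index sets used as subscripts select components, and $\mathrm{Id}$ is an identity matrix. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z$ is a standard normal variable. The letter $K$ denotes a finite positive constant, independent of $T$, that may change between occurrences.

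## 2. PROBLEM FORMULATION

We consider the problem

$$\min_{x\in\Omega}\{f(x)\ \text{ s.t. }\ h(x)=0,\ g(x)\le 0\},\qquad \Omega=[0,1]^d, \tag{1}$$

with $p$ equalities and $m$ inequalities. Let $q=p+m$, $c=(h,g)$, and $F=(f,c)$. A query $x_t$ returns $y_t=F(x_t)+\xi_t$. The noise vectors $\xi_t\sim\mathcal N(0,\sigma^2\mathrm{Id})$ are independent of each other and of $F$, and $\sigma>0$ is known. An *algorithm* chooses $x_t$ from the past observations and an independent random seed. It may depend on the horizon $T$.

**Assumption 1.** The components of $F$ are independent, centered, stationary GPs on $\mathbb R^d$, each with a continuous and strictly positive spectral density.

**Assumption 2.** Almost surely, $F$ has locally Hölder continuous second derivatives.

Both assumptions hold for SE kernels and for Matérn kernels with $\nu>2$ (Da Costa et al., 2023), and the components may have different kernels. This is the smoothness range used by Srinivas et al. (2012) on continuous domains. A continuous domain is needed when $p\ge1$, since $h$ almost surely has no zero in a given finite set.

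## 3. PROPOSED BACK-OFF EXACT PENALTY (BEP) ALGORITHM

### 3.1 Local structure of the penalty problem

Fix $\rho>0$. Let $a_i=-\rho$ for $i\le p$ and $a_i=0$ for $i>p$. The $\ell_1$ penalty function is

$$P(x)=f(x)+\sum_{i=1}^q\ell_i(c_i(x)),\qquad \ell_i(z)=\max\{a_iz,\rho z\}. \tag{2}$$

**Definition 1.** A function $F\in C^2(\Omega)$ is *regular* if $P$ has a unique minimizer $x^\star$ and the following hold, where $I=\{j:0<x_j^\star<1\}$ and $A=\{i:c_i(x^\star)=0\}$.

* **(R1)** The vectors $\nabla_Ic_i(x^\star)$, $i\in A$, are linearly independent.
* **(R2)** There is $\lambda\in\mathbb R^q$, with $a_i<\lambda_i<\rho$ for $i\in A$ and $\lambda_i=\ell_i'(c_i(x^\star))$ otherwise, such that $L=f+\lambda^\top c$ satisfies $\nabla_IL(x^\star)=0$. The inward derivative of $L$ at $x^\star$ along each coordinate $j\notin I$ is strictly positive.
* **(R3)** The matrix $H=\nabla^2L(x^\star)$ is positive definite on $\mathcal T=\{z:z_{I^c}=0,\ Jz=0\}$, where $J=Dc_A(x^\star)$. ◁

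We write $k=|A|$ and $n=\dim\mathcal T=|I|-k$.

**Proposition 1.** Under Assumptions 1 and 2, $F$ is almost surely regular.

*Proof:* See Appendix A. ■

Near $x^\star$ we have $P=L+\sum_{i\in A}\omega_i(c_i)$, where

$$\omega_i(z)=\ell_i(z)-\lambda_iz=(\rho-a_i)z^+-(\lambda_i-a_i)z.$$

This is the net cost of missing constraint $i$ by $z$. By (R2), $\omega_i(z)\ge|z|/K$. Since $\mathbb E(b+Z)^+=b\Phi(b)+\phi(b)$, the convex function $b\mapsto\mathbb E\,\omega_i(b+Z)$ has minimizer and minimum value

$$b_i=\Phi^{-1}\!\left(\frac{\lambda_i-a_i}{\rho-a_i}\right),\qquad \kappa_i=(\rho-a_i)\,\phi(b_i). \tag{3}$$

We call $b_i$ the *back-off*. It is the best offset from the estimated constraint boundary, measured in standard errors.

### 3.2 The BEP algorithm

Let $\theta=\log T$ and $\varepsilon=\exp(-\sqrt{\log T})$. After a short survey of $\Omega$, BEP builds coordinates $X(u,v)$ in which $u$ moves along the active constraints and $v$ moves across them. It then relies on the following subroutine, whose hatted inputs are defined in Algorithm 1.

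**Track$(u,N)$.** Set $v_1=0$. For $s=1,\dots,N$, query $X(u,v_s)$, call the observation $y_s$, and set

$$v_{s+1}=\Pi\left(\frac1s\sum_{s'=1}^s\big(v_{s'}-y_{\hat A,s'}\big)+\frac{\sigma\hat b}{\sqrt s}\right). \tag{4}$$

Here $\Pi$ clips each coordinate to $[-\varepsilon,\varepsilon]$, and $y_{\hat A,s}$ contains the observed constraints in $\hat A$. Return $N^{-1}\sum_s(1,\hat\lambda^\top)y_s$.

---

**Algorithm 1** The BEP algorithm

**Input:** Horizon $T$; penalty weight $\rho$; noise level $\sigma$; exploration parameter $\beta\ge1$.

1. *Survey.* Let $G=\lceil T^{1/(20d)}\rceil$. Query each point of $\{0,1/G,\dots,1\}^d$ for $\lceil T^{1/4}\rceil$ consecutive steps. Let $\hat F=(\hat f,\hat c)$ be the tensor-product Bernstein polynomial of the averages.
2. *Active set.* Minimize the penalty function of $\hat F$. Obtain $\hat x$ by rounding each coordinate within $\varepsilon$ of $0$ or $1$ to that value, and let $\hat I$ index the other coordinates. Set $\hat A=\{i:|\hat c_i(\hat x)|\le\varepsilon\}$.
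3. *Multipliers.* Set $\hat\lambda_i=\ell_i'(\hat c_i(\hat x))$ for $i\notin\hat A$. Choose $\hat\lambda_{\hat A}$ to minimize $|\nabla_{\hat I}\hat L(\hat x)|$, where $\hat L=\hat f+\hat\lambda^\top\hat c$. Compute $\hat b$ from (3), and set $\hat\sigma_L=\sigma(1+|\hat\lambda|^2)^{1/2}$.
4. *Coordinates.* Let $V$ be the pseudoinverse of $D_{\hat I}\hat c_{\hat A}(\hat x)$, and let the columns of $U$ be a basis of the kernel of this Jacobian. Pad both with zero rows outside $\hat I$, and normalize $U$ so that $U^\top\nabla^2\hat L(\hat x)U=\mathrm{Id}$. Set $X(u,v)=\hat x+Uu+Vv$.
5. *Descent.* Define
$$\tau_j=\theta^jT^{-1/4},\qquad r_j=\theta^2\tau_j,\qquad N_j=\left\lceil\frac{\beta\hat\sigma_L}{2r_j^2\tau_j^2}\right\rceil,$$
and let $j_0$ be the largest integer with $\tau_{j_0}\le\varepsilon^2$. Start from $u=0$. For $j=j_0,j_0-1,\dots,0$, update all coordinates simultaneously by
$$u_l\leftarrow u_l-\frac{\mathrm{Track}(u+r_je_l,N_j)-\mathrm{Track}(u-r_je_l,N_j)}{2r_j},$$
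where $e_l$ is the $l$th unit vector.
6. *Commit.* Run Track at the final $u$ for all remaining queries.

---

Ties and bases are chosen by fixed measurable rules, and the algorithm stops after $T$ queries. If a step is undefined or would leave $\Omega$, all remaining queries are made at the origin.

**Remark 1.** EPBO relaxes each constraint by a growing multiple of its posterior standard deviation. In contrast, the back-off (3) does not grow with time. For an inequality, it points toward the infeasible side only when $\rho<2\lambda_i$.

## 4. ESTABLISHING OPTIMALITY OF BEP USING MATCHING REGRET BOUNDS

### 4.1 Regret definition and the optimal constant

We define

$$R_T=\sum_{t=1}^T\Delta(x_t),\qquad \Delta(x)=P(x)-\min_\Omega P. \tag{5}$$

The penalty-based regret $R_{EP,T}$ of Lu and Paulson (2022) subtracts the optimal value of (1) in place of $\min_\Omega P$. Hence $R_{EP,T}\le R_T$ whenever (1) is feasible, with equality when the penalty is exact. For regular $F$, let

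$$\boxed{\;C(F)=n\,\sigma_L+2\sigma\sum_{i\in A}\kappa_i,\qquad \sigma_L=\sigma\sqrt{1+|\lambda|^2}.\;} \tag{6}$$

The first term is the cost of optimizing the Lagrangian, whose noise level is $\sigma_L$, in the $n$ free directions. The second is the cost of locating the active constraints. Neither involves the kernels or the Hessian.

### 4.2 Upper bound on the penalty-based regret

**Theorem 1.** Fix a regular $F$ with Hölder continuous second derivatives. Under Assumptions 1 and 2, almost every $F$ is of this kind. Let $K_0=4\sigma d(\sqrt{1+q\rho^2}+2\rho)$.

(i) BEP with $\beta=1$ satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E\{R_T\mid F\}}{\sqrt T}\le C(F).$$

(ii) For all sufficiently large $T$ and all $\beta\in[1,\log T]$, BEP satisfies
$$\mathbb P\{R_T>K_0\beta\sqrt T\mid F\}\le2e^{-\beta^2}+2(q+1)/T.$$

(iii) If BEP is restarted on epochs $j=1,2,\dots$ with horizon $2^j$ and $\beta=\sqrt{2\log(j+1)}$, then almost surely
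$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{T\log\log T}}\le5K_0.$$

*Proof:* See Appendix B. ■

By (iii), for each $\delta\in(0,1)$ there is a deterministic $K_\delta$ such that, over the prior and the noise,

$$\mathbb P\left\{R_T\le K_\delta\sqrt{T\log\log(T+2)},\ \forall T\ge1\right\}\ge1-\delta. \tag{7}$$

This has the form of Theorem 1 of Lu and Paulson (2022), with $\gamma_T\log T$ replaced by $\log\log T$ and the finite domain replaced by a cube.

### 4.3 Lower bound on the penalty-based regret

**Theorem 2.** Let Assumptions 1 and 2 hold. For every algorithm, even one that knows the prior and the horizon, and every event $B$ determined by $F$,

$$\liminf_{T\to\infty}\frac{\mathbb E\{R_T\mathbf 1_B\}}{\sqrt T}\ge\mathbb E\{C(F)\mathbf 1_B\}. \tag{8}$$

Moreover, $\limsup_{T\to\infty}\mathbb E\{R_T\mid F\}/\sqrt T\ge C(F)$ almost surely.

*Proof:* See Appendix C. ■

By Egorov's theorem, Theorem 1(i) holds uniformly on events $B$ of prior probability arbitrarily close to one. On each such event,

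$$\inf_{\text{algorithms}}\mathbb E\{R_T\mid B\}=\big(\mathbb E\{C(F)\mid B\}+o(1)\big)\sqrt T.$$

**Remark 2.** The horizon at which Theorem 1 takes effect depends on $F$, so $K_\delta$ in (7) is not explicit. For the same reason, we do not claim an upper bound on the regret averaged over the entire prior. The upper bounds concern BEP, and we make no new claim about EPBO itself.

### 4.4 Tradeoff between objective regret and constraint violation

Define the objective regret and the cumulative violation by

$$\mathrm{Obj}_T=\sum_{t=1}^T\big(f(x_t)-f(x^\star)\big),\qquad \mathrm{Viol}_T=\sum_{t=1}^T\big(\|h(x_t)\|_1+\|g^+(x_t)\|_1\big).$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix $\rho_0>0$. The following hold almost surely on the event that the minimizer of (2) with weight $\rho_0$ is feasible.

(i) As $\rho\to\infty$,
$$C(F)=2\sigma p\sqrt{2/\pi}\,\rho+\Big(2\sigma\sum_{i>p}\lambda_i+o(1)\Big)\sqrt{2\log\rho}.$$

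(ii) Fix $\rho\ge\rho_0$, and let
$$C_{\rm obj}=n\sigma_L-2\sigma\sum_{i\in A}\lambda_ib_i,\qquad C_{\rm viol}=\frac{2\sigma}{\rho}\sum_{i\in A}\mathbb E_Z\,\ell_i(b_i+Z).$$
BEP with $\beta=1$ satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E\{\mathrm{Obj}_T\mid F\}}{\sqrt T}\le C_{\rm obj},\qquad \limsup_{T\to\infty}\frac{\mathbb E\{\mathrm{Viol}_T\mid F\}}{\sqrt T}\le C_{\rm viol}.$$
For any given algorithm, it is almost surely false that both inequalities hold with one of them strict.

*Proof:* Raising $\rho$ above $\rho_0$ cannot decrease $P$ and leaves $P(x^\star)$ unchanged. Thus $F$ stays regular, with the same $x^\star$, $A$, $n$, and $\lambda$. For an equality, $b_i=O(1/\rho)$, so $\kappa_i=\rho\sqrt{2/\pi}+O(1/\rho)$. For an active inequality, $\Phi(b_i)=\lambda_i/\rho$. Then $|b_i|\sim\sqrt{2\log\rho}$ and $\phi(b_i)\sim|b_i|\Phi(b_i)$, so $\kappa_i\sim\lambda_i\sqrt{2\log\rho}$. Inactive inequalities have $\lambda_i=0$. This proves (i).

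For (ii), note that $R_T=\mathrm{Obj}_T+\rho\,\mathrm{Viol}_T$ and $C(F)=C_{\rm obj}+\rho C_{\rm viol}$. Appendix B.3 shows that BEP satisfies $\mathbb E\{\mathrm{Viol}_T\mid F\}/\sqrt T\to C_{\rm viol}$. The two claims now follow from Theorems 1(i) and 2. ■

## 5. ILLUSTRATIVE EXAMPLE

We evaluate (6) on a simple instance; no simulation is involved. Take $d=3$, $\sigma=1$, and

$$f(x)=(x_3-\tfrac12)^2-x_1-x_2,\qquad h(x)=x_1-\tfrac12,\qquad g(x)=x_2-\tfrac12.$$

For $\rho>1$ this instance is regular, with $n=1$ and $\lambda=(1,1)$. The three contributions to $C$ are as follows.

| $\rho$ | Free direction | Equality | Inequality | Inequality back-off |
|---|---|---|---|---|
| 2 | 1.73 | 2.54 | 1.60 | 0 |
| 10 | 1.73 | 15.83 | 3.51 | −1.28 |
| 100 | 1.73 | 159.56 | 5.33 | −2.33 |

The inequality stays cheap because the algorithm can retreat to its feasible side. The equality offers no such retreat.

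## 6. CONCLUSIONS AND FUTURE WORK

We have determined the optimal penalty-based regret under smooth stationary GP priors, including its leading constant. The constant splits into one term for the free directions and one for each active constraint. Three questions are not settled here: the sharp constant for an unknown horizon, the extension to Matérn kernels with $\nu\le2$, and the control of nearly degenerate paths needed to average the upper bound over the whole prior.

## Appendix A. PROOF OF PROPOSITION 1

Proposition 1 is a GP counterpart of the genericity theorem of Spingarn and Rockafellar (1979). We use a version of Bulinskaya's lemma (cf. Azaïs and Wschebor, 2009, Chapter 6).

**Lemma 1.** Let $Y:\mathbb R^N\to\mathbb R^{N'}$ be a random field with $C^1$ paths, such that the densities of the vectors $Y(t)$ are uniformly bounded. If $N'>N$, then $Y$ almost surely has no zero. If $N'=N$, then almost surely $DY$ is invertible at every zero.

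*Proof:* The case $N=0$ is immediate. Otherwise, fix a bounded open set $O$ and let $\mathcal V_r=r^{-N}\mathrm{vol}\{t\in O:|Y(t)|<r\}$. Then $\mathbb E\mathcal V_r\le Kr^{N'-N}$. By Fatou's lemma, $\liminf_{r\to0}\mathcal V_r$ is almost surely zero if $N'>N$, and finite if $N'=N$.

If $Y(t_0)=0$ with $t_0\in O$, the substitution $t=t_0+rz$ and Fatou's lemma give
$$\liminf_{r\to0}\mathcal V_r\ge\mathrm{vol}\{z:|DY(t_0)z|<1\}.$$
This volume is positive, and it is infinite if $DY(t_0)$ has a nontrivial kernel. Countably many sets $O$ cover $\mathbb R^N$. ■

*Uniqueness.* A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimizer (Kim and Pollard, 1990, Lemma 2.6). Conditionally on $c$, this applies to $P$.

For the other conditions, note that $F(x)$ is independent of $DF(x)$ by stationarity. Both are nondegenerate because the spectral densities are positive. The fields below therefore have uniformly bounded densities. There are finitely many of them, so Lemma 1 applies to all simultaneously. In each case we fix a face of $\Omega$, with free coordinates $I$, and a set $A$.

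*Condition (R1).* Fix $i_0\in A$ and $\mu_{i_0}=1$. The field
$$(x_I,\mu_{A\setminus\{i_0\}})\mapsto\Big(\sum_{i\in A}\mu_i\nabla_Ic_i(x),\ c_A(x)\Big)$$
has one more component than it has variables. It therefore has no zero, which gives (R1).

*Condition (R2).* Fix $A'\subseteq A$, $I'\supseteq I$, and values $\lambda_i\in\{a_i,\rho\}$ for $i\notin A'$. The field
$$(x_I,\lambda_{A'})\mapsto\big(\nabla_{I'}(f+\lambda^\top c)(x),\ c_A(x)\big) \tag{A.1}$$
has no zero unless $A'=A$ and $I'=I$, in which case its zeros are nondegenerate.

The function $P$ is a finite maximum of smooth functions. Its first-order optimality condition gives $\lambda_i\in\partial\ell_i(c_i(x^\star))$ such that $\nabla L(x^\star)^\top(x-x^\star)\ge0$ on $\Omega$. This produces a zero of (A.1) with $A'=\{i:a_i<\lambda_i<\rho\}$ and $I'=\{j:\partial_jL(x^\star)=0\}$. Hence $A'=A$ and $I'=I$, which is (R2).

*Condition (R3).* Near $x^\star$, we have $P=L$ on the manifold $\{c_A=0\}$ within the face. Since $\nabla_IL(x^\star)=0$, minimality implies that $H$ is positive semidefinite on $\mathcal T$. If it were singular there, some nonzero $z\in\mathcal T$ and some $\mu$ would satisfy $(Hz+J^\top\mu)_I=0$. Then $(z_I,\mu)$ would lie in the kernel of the Jacobian of (A.1), a contradiction. ■

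## Appendix B. PROOF OF THEOREM 1

### B.1 Preliminary lemmas

The first lemma is a sensitivity result in the style of Fiacco (1976).

**Lemma 2.** Let $F^0$ be regular with minimizer $x^0$, and let $I,A,L,J,H,\mathcal T,\omega_i$ refer to $F^0$. Choose a basis matrix $U_0$ of $\mathcal T$ with $U_0^\top HU_0=\mathrm{Id}$, and a matrix $M_0$ with $M_0U_0=\mathrm{Id}$.

In a $C^2$-neighborhood of $F^0$, every $F$ is regular with the same $I$ and $A$. Its minimizer $x_F$ and multiplier $\lambda_F$ are $C^1$ functions of $F$. With $z=x-x_F$, we have $\Delta_F(x)\ge|z|^2/K$ on $\Omega$, uniformly in this neighborhood. As $(F,x)\to(F^0,x^0)$,

$$\Delta_F(x)\ge(1-o(1))\Big[\tfrac12|M_0z|^2+\sum_{i\in A}\omega_i(c_i(x))\Big]. \tag{B.1}$$

*Proof:* Hold $x_{I^c}$ and $\lambda_{A^c}$ fixed. The map (A.1), with $A'=A$ and $I'=I$, is $C^1$ in $(x_I,\lambda_A,F)$. Its Jacobian in $(x_I,\lambda_A)$ is invertible by (R1) and (R3). The implicit function theorem gives a $C^1$ zero $(x_F,\lambda_F)$.

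Let $u=M_0z$ and $w=|z_{I^c}|+|c_A(x)|$. The linear map $z\mapsto z-U_0M_0z$ vanishes on $\mathcal T$, so $|z-U_0u|\le K(|z_{I^c}|+|Jz|)$. Since $Jz=c_A(x)+o(|z|)$, we obtain
$$|z|\le K(|u|+w),\qquad |z-U_0u|\le Kw+o(|u|).$$
Consequently, $z^\top Hz=|u|^2+o(|u|^2+w)$. Taylor expansion of $f+\lambda_F^\top c$ at $x_F$ now gives
$$P_F(x)-P_F(x_F)=\tfrac12|u|^2+\sum_{j\notin I}|\partial_jL(x^0)||z_j|+\sum_{i\in A}\omega_i(c_i(x))+o(|u|^2+w).$$

By (R2), the two sums total at least $w/K$. This yields (B.1) for $P_F(x)-P_F(x_F)$, as well as quadratic growth on a fixed neighborhood of $x^0$. Outside that neighborhood, $P_F(x)-P_F(x_F)$ is bounded below by a positive constant, because $P_F\to P_{F^0}$ uniformly. Thus $x_F$ is the unique global minimizer and the growth bound is global. Conditions (R1)–(R3) persist by continuity. ■

For the rest of this appendix, fix $F$ as in Theorem 1, with Hölder exponent $\alpha\in(0,1]$. Let $\mathcal E$ be the following event: for every window of $s$ consecutive times in $\{1,\dots,T\}$, each component of the average noise is at most $\sigma\sqrt{6\theta/s}$ in absolute value. A union bound gives
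$$\mathbb P\{\mathcal E^c\}\le2(q+1)/T. \tag{B.2}$$

The pathwise estimates below hold on $\mathcal E$ for large $T$. Their constants may depend on $F$, but not on the noise or on $\beta\in[1,\theta]$. We use that $T^{-a}=o(\varepsilon^3)$ and $\theta^a\varepsilon^\alpha=o(1)$ for every fixed $a>0$.

**Lemma 3.** We have $\hat I=I$, $\hat A=A$, $\hat x_{I^c}=x^\star_{I^c}$, and $\hat\lambda_{A^c}=\lambda_{A^c}$. The square matrix formed by the rows $I$ of $[U\ V]$ is bounded and has a bounded inverse. Moreover,
$$|\hat x-x^\star|+|\hat\lambda-\lambda|+|\hat b-b|+|JU|+|JV-\mathrm{Id}|+|U^\top HU-\mathrm{Id}|\le\varepsilon^3.$$

*Proof:* Let $\iota$ be a multi-index of order at most two. The $\iota$-derivative of a Bernstein polynomial at $x$ equals $\prod_jG!/(G-\iota_j)!$ times the expected $\iota$th forward difference of the grid values at $S/G$. Here the $S_j\sim\mathrm{Bin}(G-\iota_j,x_j)$ are independent. Since $\mathbb E|S/G-x|=O(G^{-1/2})$, Hölder continuity and the definition of $\mathcal E$ give
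$$\|\hat F-F\|_{C^2}=O\big(G^{-\alpha/2}+G^2\sqrt\theta\,T^{-1/8}\big)=O(T^{-a})$$
for some $a>0$.

By quadratic growth, the minimizer in step 2 is within $O(T^{-a/2})$ of $x^\star$. Since $T^{-a/2}=o(\varepsilon)$ and $\varepsilon\to0$, the thresholds identify the face, the set $A$, and the signs of the other constraints. The estimated first and second derivatives at $\hat x$ differ from the true ones at $x^\star$ by $O(T^{-a'})$ for some $a'>0$.

By (R1), $V$ is bounded and $\hat\lambda-\lambda=O(T^{-a'})$. By (R2), $\hat b-b=O(T^{-a'})$. By (R1) and (R3), $\nabla^2\hat L(\hat x)$ is uniformly positive definite on the estimated tangent space, so $U$ exists and is bounded. The displayed estimate follows. Finally, the ranges of $U$ and $V$ are orthogonal, and their normalizations give $|u|\le K|Uu|$ and $|v|\le K|Vv|$. This bounds the inverse. ■

**Lemma 4.** On $\{|u|\le\varepsilon\}$ there are $C^2$ functions $v^\circ(u)=O(\varepsilon^2)$ and $\Gamma(u)$, and a point $u^\star=O(\varepsilon^3)$, such that
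$$\nabla\Gamma(u^\star)=0,\qquad\nabla^2\Gamma=\mathrm{Id}+O(\varepsilon^\alpha).$$
At $x=X(u,v)$, with $v\in[-\varepsilon,\varepsilon]^k$ and $w=v-v^\circ(u)$, we have $x\in\Omega$ and

$$c_A(x)=w+O(\varepsilon|w|),\qquad (f+\hat\lambda^\top c)(x)=\Gamma(u)+O(\varepsilon|w|), \tag{B.3}$$

$$\Delta(x)=\tfrac12(1+O(\varepsilon^\alpha))|u-u^\star|^2+\sum_{i\in A}\omega_i(w_i)+O(\varepsilon|w|). \tag{B.4}$$

*Proof:* These points lie in the face of $x^\star$, within $O(\varepsilon)$ of it. By Lemma 3, the function $c_A\circ X$ has $v$-derivative $\mathrm{Id}+O(\varepsilon)$ and $u$-derivative $O(\varepsilon)$. Its value at $v=0$ is $O(\varepsilon^2)$. Hence $v\mapsto v-c_A(X(u,v))$ is a contraction of the cube, with a fixed point $v^\circ(u)=O(\varepsilon^2)$. Implicit differentiation gives $Dv^\circ=O(\varepsilon)$ and $D^2v^\circ=O(1)$.

Set $\Gamma(u)=L(X(u,v^\circ(u)))$. Since $\nabla_IL(x^\star)=0$, we have $V^\top\nabla L=O(\varepsilon)$ at all the points considered. Therefore
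$$\nabla^2\Gamma=(U+VDv^\circ)^\top\nabla^2L\,(U+VDv^\circ)+\sum_i(V^\top\nabla L)_i\nabla^2v_i^\circ=\mathrm{Id}+O(\varepsilon^\alpha).$$

By Lemma 3 and $c_A(x^\star)=0$, we can write $x^\star=X(u^\star,v^\circ(u^\star))$ with $u^\star=O(\varepsilon^3)$. At this point $\Gamma=P(x^\star)$ and $\nabla\Gamma=0$. Integration in $v$ gives the first part of (B.3), and also $L(x)=\Gamma(u)+O(\varepsilon|w|)$. The other claims follow from $f+\hat\lambda^\top c=L+(\hat\lambda-\lambda)_A^\top c_A$ and $P=L+\sum_{i\in A}\omega_i(c_i)$. ■

**Lemma 5.** Consider a call Track$(u,N)$ with $|u|\le\varepsilon$. Let $w_s=v_s-v^\circ(u)$, let $\bar\xi_s$ be the average of the first $s$ noise vectors of the call, and put $\tilde w_s=\sigma b/\sqrt s-\bar\xi_{A,s}$. Then

$$|w_s|=O(\sqrt{\theta/s}),\qquad\sum_{s<N}|w_{s+1}-\tilde w_s|=o(\sqrt T). \tag{B.5}$$

The returned value is $\Gamma(u)+(1,\hat\lambda^\top)\bar\xi_N+O(\varepsilon\sqrt{\theta/N})$.

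*Proof:* By (B.3), the argument of $\Pi$ in (4) equals
$$v^\circ(u)+\frac{\sigma\hat b}{\sqrt s}-\bar\xi_{A,s}+O\Big(\frac\varepsilon s\sum_{s'\le s}|w_{s'}|\Big).$$
The map $\Pi$ is nonexpansive and fixes $v^\circ(u)$. If $|w_{s'}|\le K'\sqrt{\theta/s'}$ for all $s'\le s$, it follows that $|w_{s+1}|\le K(1+\varepsilon K')\sqrt{\theta/s}$, with $K$ independent of $K'$. Taking $K'=2K$ closes the induction, which starts from $w_1=O(\varepsilon^2)$.

For $s\ge\varepsilon^{-3}$, the argument of $\Pi$ is $o(\varepsilon)$. No clipping occurs, so $w_{s+1}=\tilde w_s+O(\varepsilon\sqrt{\theta/s})$. The sum in (B.5) is therefore $O(\sqrt\theta\,\varepsilon^{-3/2}+\varepsilon\sqrt{\theta T})=o(\sqrt T)$. Averaging the second part of (B.3) gives the returned value. ■

### B.2 Complete proof of Theorem 1

The survey uses $O(T^{3/10})$ queries, so its regret is $o(\sqrt T)$.

For the descent, we claim that $|u-u^\star|\le\theta^{-1/4}r_j$ at the start of round $j$. This holds for $j=j_0$, because $u^\star=O(\varepsilon^3)$ and $r_{j_0}>\theta\varepsilon^2$. Suppose it holds at round $j$. Since $r_j\le\theta^2\varepsilon^2$, Lemma 5 applies to each call in that round.

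The central difference of $\Gamma$ in coordinate $l$ is the average of $\partial_l\Gamma$ over a segment centered at $u$. By Lemma 4, it equals $(u-u^\star)_l+O(\varepsilon^\alpha r_j)$. Also, $1/(r_j\sqrt{N_j})=O(\tau_j)$. After the update, we therefore have

$$(u-u^\star)_l=-\frac{(1,\hat\lambda^\top)(\bar\xi^{\,l,+}-\bar\xi^{\,l,-})}{2r_j}+O(\varepsilon^\alpha\theta^2\tau_j), \tag{B.6}$$

where $\bar\xi^{\,l,\pm}$ are the noise averages of the two calls. The right-hand side is $O(\sqrt\theta\,\tau_j)=O(\theta^{-1/2}r_{j-1})$, which proves the claim.

By (B.4) and (B.5), the $2n$ calls in round $j$ incur regret
$$(1+o(1))\,nN_jr_j^2+O(\sqrt{\theta N_j})=\big(\tfrac12n\sigma_L+o(1)\big)\beta\tau_j^{-2},$$
uniformly in $j$. Since $\tau_j^{-2}=\theta^{-2j}\sqrt T$, the total is $(\tfrac12n\sigma_L+o(1))\beta\sqrt T$. The descent uses $O(\beta T/\theta^4)=o(T)$ queries, so the final call has length $N=(1-o(1))T$.

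Now condition on any survey outcome for which the conclusions of Lemma 3 hold, without conditioning on $\mathcal E$. This fixes $\hat\lambda$ and the time window of every call. The noise terms in (B.6) for $j=0$ form a vector $\varsigma\mathbf Z$, where
$$\mathbf Z\sim\mathcal N(0,\mathrm{Id}_n),\qquad\varsigma^2=\frac{\hat\sigma_L^2}{2N_0r_0^2}\le\frac{\hat\sigma_L}{\beta\sqrt T}.$$
Using the noise of the final call, define $W=T^{-1/2}\sum_{s<N}\sum_{i\in A}\omega_i(\tilde w_{s,i})$. Each $\tilde w_{s,i}$ has the law of $\sigma(b_i+Z)/\sqrt s$, so (3) gives $\mathbb EW\le2\sigma\sum_{i\in A}\kappa_i$.

On $\mathcal E$ we have $|\mathbf Z|=O(\sqrt\theta)$. We apply (B.4)–(B.6) to the final call and add the earlier costs. On $\mathcal E$, this gives

$$\frac{R_T}{\sqrt T}\le\frac{\sigma_L}2\Big(\beta n+\frac{|\mathbf Z|^2}\beta\Big)+W+o(\beta). \tag{B.7}$$

Since $R_T\le KT$ always, (B.2) shows that $\mathcal E^c$ contributes $O(1)$ to the expected regret. Taking expectations in (B.7) with $\beta=1$ proves (i).

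For (ii), each $\omega_i$ is $2\rho$-Lipschitz. By Hardy's inequality, the running-average operator has $\ell_2$ norm at most $2$. Together with the Cauchy–Schwarz inequality, this shows that $W$ is a $4\rho\sigma\sqrt k$-Lipschitz function of the standardized noise. Gaussian concentration gives, with probability at least $1-2e^{-\beta^2}$,
$$|\mathbf Z|\le\sqrt n+\sqrt2\,\beta,\qquad W\le\mathbb EW+4\rho\sigma\sqrt{2k}\,\beta.$$
Since $n,k\le d$ and $\kappa_i\le0.8\rho$, the right-hand side of (B.7) is then at most $\beta(3.5d\sigma_L+7.3d\rho\sigma+o(1))$. Because $|\lambda|^2\le q\rho^2$, this is at most $K_0\beta$ for large $T$.

For (iii), the failure probabilities in (ii) are summable over the epochs. By the Borel–Cantelli lemma, all but finitely many epochs $j$ have regret at most $K_0\sqrt{2\log(j+1)}\,2^{j/2}$. Every epoch begun by time $T$ has $2^j\le T+1$. Summing over these epochs and using $\sqrt2/(1-2^{-1/2})<5$ proves (iii). ■

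### B.3 Constraint violation of BEP

Suppose that $x^\star$ is feasible and $\beta=1$. On $\mathcal E$, only constraints in $A$ can be violated after the survey. By (B.3) and (B.5), the descent contributes $O(\sum_j\sqrt{\theta N_j})=o(\sqrt T)$ to the violation. The same estimates for the final call give, on $\mathcal E$,
$$\mathrm{Viol}_T=\frac1\rho\sum_{s<N}\sum_{i\in A}\ell_i(\tilde w_{s,i})+o(\sqrt T).$$
Given the survey, the first term has mean $(C_{\rm viol}+o(1))\sqrt T$ and second moment $O(T)$. By (B.2) and the Cauchy–Schwarz inequality, its expectation on $\mathcal E^c$ is $O(1)$. The same is true of $\mathrm{Viol}_T\le KT$. Hence $\mathbb E\{\mathrm{Viol}_T\mid F\}/\sqrt T\to C_{\rm viol}$. ■

## Appendix C. PROOF OF THEOREM 2

### C.1 Preliminary lemmas

Let $\mathcal H$ be the product of the reproducing kernel Hilbert spaces of the components of $F$.

**Lemma 6.** Condition on the random seed and on finitely many observations at adaptively chosen points $x_t$. Let $\Psi\in\mathcal H\setminus\{0\}$, which may depend on these data. The posterior of $F$ is a mixture of laws of $F'+\tau\Psi$, where $F'$ is a fixed function and
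$$\tau\sim\mathcal N(0,1/\mathcal I),\qquad\mathcal I=\|\Psi\|_{\mathcal H}^2+\sigma^{-2}\sum_t|\Psi(x_t)|^2.$$

*Proof:* The posterior is the prior reweighted by $\exp(-\sum_t|y_t-F(x_t)|^2/(2\sigma^2))$. We may therefore treat the data, and hence $\Psi$, as fixed. Under the prior, $F=F''+\tau'\Psi$, where $\tau'\sim\mathcal N(0,\|\Psi\|_{\mathcal H}^{-2})$ is independent of $F''$. Completing the square shows that, after reweighting, $\tau'$ given $F''$ is Gaussian with variance $1/\mathcal I$. We absorb its mean into $F'$. ■

The next lemma separates the regret into its two sources. It holds on all of $\Omega$, so it also accounts for information gained far from the optimum.

**Lemma 7.** In the setting of Lemma 2, let $\lambda$ be the multiplier of $F^0$, and let $\eta\in(0,1)$. There are an open $C^2$-ball $\mathcal B$ around $F^0$, polynomials $\pi_1,\dots,\pi_n$, a function $\psi$ with $|\psi|\le1$, and a number $\zeta>0$ with the following properties. Write $\mu_l(F)=\pi_l(x_F)$. For every $F\in\mathcal B$:

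(i) $|C(F)-C(F^0)|\le\eta$ and $|\mu_l(F)|\le\zeta/2$.

(ii) For all $x\in\Omega$,
$$(1+\eta)\Delta_F(x)\ge\frac12\sum_{l=1}^n\big(\pi_l(x)-\mu_l(F)\big)^2+\sum_{i\in A}\min\{\omega_i(c_i(x)),\zeta\}.$$

(iii) For $|y|\le\zeta$, the functions
$$\Psi_{l,y}=\psi\,(\pi_l-y)\,\frac{(1,\lambda)}{1+|\lambda|^2}$$
have uniformly bounded $\mathcal H$-norms. The derivative of $\mu_l$ at $F$ in the direction $\Psi_{l,y}$ is at most $-(1-\eta)$.

*Proof:* We shrink $\mathcal B$ as needed. By Lemma 2, there is a ball $Q$ around $x^0$ such that the bracket in (B.1) is at most $(1+\eta/2)\Delta_F(x)$ on $Q\cap\Omega$. For small $\zeta$, quadratic growth gives $\Delta_F\ge k\zeta$ on $\Omega\setminus Q$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $Q$ and equal to one near $x^0$. Put $\pi^0(x)=\chi(x)M_0(x-x^0)$. For $x_F$ near $x^0$ and $z=x-x_F$,
$$\pi^0(x)-\pi^0(x_F)=\chi(x)M_0z-(1-\chi(x))M_0(x_F-x^0).$$
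The last term vanishes on a fixed neighborhood of $x^0$, so it is $o(|z|)$ uniformly in $x$ as $F\to F^0$.

Approximate $\pi^0$ in $C^1(\Omega)$ by a polynomial map $\pi=(\pi_1,\dots,\pi_n)$. A small affine correction ensures that $\pi(x^0)=0$ and $D\pi(x^0)=M_0$. For any prescribed $\eta'\in(0,1)$, we can thus arrange that
$$|\pi(x)-\pi(x_F)|\le\chi(x)|M_0z|+\eta'|z|.$$
Squaring and using quadratic growth gives
$$\tfrac12|\pi(x)-\pi(x_F)|^2\le\tfrac12\mathbf 1_Q(x)|M_0z|^2+K\eta'\Delta_F(x).$$
The choice $K\eta'\le\eta/2$ proves (ii), both inside and outside $Q$.

For (iii), perturb $F^0$ in the direction $\pi_l\,(1,\lambda)/(1+|\lambda|^2)$, which vanishes at $x^0$. Differentiating the zero of (A.1) gives
$$J\dot x=0,\qquad\big(H\dot x+J^\top\dot\lambda_A+\nabla\pi_l(x^0)\big)_I=0.$$
Thus $\dot x=U_0\dot u$, and multiplication by $U_0^\top$ yields $\dot u=-e_l$. The derivative of $\mu_l$ is therefore $e_l^\top M_0U_0\dot u=-1$. By continuity, the derivative bound in (iii) holds once $\|\psi-1\|_{C^2(\Omega)}$, $\zeta$, and $\mathcal B$ are small enough.

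Take $\psi$ to be the Fourier transform of a smooth, even probability density supported close to the origin. Then $|\psi|\le1$, and $\psi$ is as close to one in $C^2(\Omega)$ as required. Any polynomial multiple of $\psi$ has a bounded, compactly supported Fourier transform. The squared modulus of this transform, divided by any of the spectral densities, is integrable by Assumption 1. Hence $\Psi_{l,y}\in\mathcal H$. Its norm is bounded because it is affine in $y$.

Finally, (i) follows from continuity after shrinking $\mathcal B$ once more. ■

### C.2 Complete proof of Theorem 2

Fix a regular $F^0$ and $\eta\in(0,1)$, and apply Lemma 7. The quantities $n$, $A$, $\sigma_L$, $\omega_i$, and $\kappa_i$ refer to $F^0$. We first suppose that $B\subseteq\{F\in\mathcal B\}$.

*Step 1: approximating $B$ by an observable event.* Consider auxiliary observations, with independent noise, along a fixed sequence that visits every rational point of $\Omega$ infinitely often. They determine $F$ almost surely. For any $\delta>0$, there is consequently an event $B'$, determined by finitely many of them, with $\mathbb P\{B\triangle B'\}\le\delta$.

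Let $\mathcal D_t$ consist of these finitely many observations, the random seed, and the first $t$ observations of the algorithm. The auxiliary observations are used only in the analysis, and their number does not depend on $T$. Fix also a truncation level $M>0$.

*Step 2: the free directions.* Define
$$\bar\pi_l=\frac1T\sum_{t=1}^T\pi_l(x_t),\qquad S_l=\sum_{t=1}^T(\pi_l(x_t)-\bar\pi_l)^2.$$
Let $D_l=|\mu_l(F)-\bar\pi_l|$ if $F\in\mathcal B$, and $D_l=\infty$ otherwise. When $F\in\mathcal B$, we have $\sum_t(\pi_l(x_t)-\mu_l(F))^2=S_l+TD_l^2$. Put
$$Y_l=\min\Big\{M,\ \frac{S_l+TD_l^2}{2\sqrt T}\Big\},$$
and condition on $\mathcal D_T$. If $|\bar\pi_l|>\zeta$, then $D_l\ge\zeta/2$, so $Y_l=M$ for large $T$.

Otherwise, apply Lemma 6 with $\Psi=\Psi_{l,\bar\pi_l}$, for which $\mathcal I\le(K+S_l)/\sigma_L^2$. Each line $F'+\tau\Psi$ meets the ball $\mathcal B$ in an interval, on which $\mu_l$ decreases at rate at least $1-\eta$. The set $\{\tau:D_l\le r\}$ thus lies in an interval of length $2r/(1-\eta)$. Among intervals of a given length, the centered one has the largest Gaussian probability. It follows that $D_l$ stochastically dominates $(1-\eta)|Z|/\sqrt{\mathcal I}$.

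Substituting $w=(K+S_l)/\sqrt T$ in the second case, we obtain in both cases

$$\mathbb E\{Y_l\mid\mathcal D_T\}\ge(1-\eta)^2\sigma_{L,M}-\frac K{\sqrt T},\qquad \sigma_{L,M}=\inf_{w>0}\mathbb E\min\Big\{M,\frac w2+\frac{\sigma_L^2Z^2}{2w}\Big\}. \tag{C.1}$$

*Step 3: the active constraints.* Fix $i\in A$ and condition on $\mathcal D_{t-1}$, which determines $x_t$. Apply Lemma 6 with the direction whose $c_i$-component is $\mathrm{Cov}(c_i(\cdot),c_i(x_t))/\mathrm{Var}(c_i(x_t))$, computed under the prior, and whose other components vanish. By stationarity, this function is bounded by one in absolute value, and it equals one at $x_t$.

Hence $c_i(x_t)$ is conditionally a mixture of Gaussians with variance at least $\sigma^2/(t+K)$. This variance floor is standard; see, e.g., Zheng (2026). Absorbing the excess variance into the mean, we can take the variance to be exactly $\sigma^2/(t+K)$. Let
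$$Y_{i,t}=\min\{\omega_i(c_i(x_t)),\ M/\sqrt{t+K}\}.$$
Since $\omega_i$ is positively homogeneous,

$$\mathbb E\{Y_{i,t}\mid\mathcal D_{t-1}\}\ge\frac{\kappa_{i,M}}{\sqrt{t+K}},\qquad\kappa_{i,M}=\inf_{b\in\mathbb R}\mathbb E\min\{M,\sigma\omega_i(b+Z)\}. \tag{C.2}$$

*Step 4: adding the two costs.* Define
$$Y=\sum_{l=1}^nY_l+\frac1{\sqrt T}\sum_{i\in A}\ \sum_{(M/\zeta)^2\le t\le T}Y_{i,t}.$$
Then $0\le Y\le(n+2k)M$. By Lemma 7(ii), $Y\le(1+\eta)R_T/\sqrt T$ on $B$. Therefore
$$(1+\eta)\frac{\mathbb E\{R_T\mathbf 1_B\}}{\sqrt T}\ge\mathbb E\{Y\mathbf 1_{B'}\}-(n+2k)M\delta.$$
The event $B'$ is determined by $\mathcal D_0$, so (C.1) and (C.2) apply to the expectation on the right. Letting $T\to\infty$ and then $\delta\to0$ gives
$$(1+\eta)\liminf_{T\to\infty}\frac{\mathbb E\{R_T\mathbf 1_B\}}{\sqrt T}\ge\Big[(1-\eta)^2n\sigma_{L,M}+2\sum_{i\in A}\kappa_{i,M}\Big]\mathbb P\{B\}.$$

Both $\sigma_{L,M}$ and $\kappa_{i,M}$ are nondecreasing in $M$. As $M\to\infty$, near-minimizers in their definitions have subsequences converging in $[0,\infty]$ and $[-\infty,\infty]$, respectively. At an endpoint, the integrand tends to infinity almost surely. Fatou's lemma therefore gives
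$$\lim_{M\to\infty}\sigma_{L,M}\ge\inf_{w>0}\Big(\frac w2+\frac{\sigma_L^2}{2w}\Big)=\sigma_L,\qquad\lim_{M\to\infty}\kappa_{i,M}\ge\sigma\kappa_i.$$
Together with Lemma 7(i), this yields

$$\liminf_{T\to\infty}\frac{\mathbb E\{R_T\mathbf 1_B\}}{\sqrt T}\ge\frac{(1-\eta)^2}{1+\eta}\,\mathbb E\{(C(F)-\eta)\mathbf 1_B\}. \tag{C.3}$$

*Step 5: general events.* The space $C^2(\Omega)$ is separable, so countably many of the balls $\mathcal B$ cover the regular functions. By Proposition 1, any event $B$ splits, up to a null set, into countably many disjoint events satisfying (C.3). Since $R_T\ge0$, Fatou's lemma for sums extends (C.3) to $B$. Letting $\eta\to0$ proves (8).

Finally, fix a rational $\delta>0$ and an integer $T_0$. Let $B$ be the event that $\mathbb E\{R_T\mid F\}\le(C(F)-\delta)\sqrt T$ for all $T\ge T_0$. Since $C(F)$ is bounded, (8) forces $\mathbb P\{B\}=0$. A countable union over $\delta$ and $T_0$ proves the almost sure statement. ■
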